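# Hidden spans, rounding bias and the distance to the first-order Edgeworth expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform distance $\Delta_{n,\mathrm E}$ between the distribution function of a standardized sum $S_n$ of independent centered random variables and its first-order Edgeworth expansion. Suppose that the average kurtosis is bounded and that no variance exceeds a constant multiple of the average variance. No lattice or smoothness condition is imposed. Whenever $\Delta_{n,\mathrm E}$ is of larger order than $n^{-1}(\log n)^{3/2}$, we show that it is asymptotic to $(2\pi)^{-1/2}$ times the largest bias created by rounding $S_n$ to a grid of mesh $O(n^{-1/2})$. In Lévy distance, the error is then the Gaussian density times a periodic function, as in Esseen's expansion for lattice laws. The threshold is exact for triangular arrays, even with i.i.d. rows. The approximation is non-asymptotic, with absolute constants that we do not evaluate. We also show that a decay $|t|^{-p}$ of the characteristic function of $S_n$ gives the rate $n^{-1}+n^{-(p+1)/2}$, with the best constant for $p<1$, and that unimodality of $S_n$ gives the rate $n^{-1}$.

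## 1. Introduction

The Gaussian approximation of a sample mean has two familiar sources of error of order $n^{-1/2}$. One is skewness, which the first-order Edgeworth expansion removes. The other is the discreteness of lattice data, which it does not. For non-lattice data, the corrected error can still be much larger than $n^{-1}$. In this article, we ask whether such an error must look like a lattice error.

More formally, let $X_1,\dots,X_n$ be independent centered random variables with variances $\sigma_j^2$ and finite fourth moments $\gamma_j$. Put $B_n^2:=\sum_j\sigma_j^2$, $\overline B_n:=B_n/\sqrt n$ and $S_n:=\sum_jX_j/B_n$. Let $F_n$ and $f_{S_n}$ be the distribution function and the characteristic function of $S_n$. Following Derumigny, Girard and Guyonvarch (2024), define

$$
\lambda_{3,n}:=\frac1n\sum_j\frac{\mathbb E X_j^3}{\overline B_n^3},\qquad
\widetilde K_{3,n}:=\frac1n\sum_j\frac{\mathbb E|X_j|^3+\sigma_j^2\,\mathbb E|X_j|}{\overline B_n^3},\qquad
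K_{4,n}:=\frac1n\sum_j\frac{\gamma_j}{\overline B_n^4},
$$

$$
G_n(x):=\Phi(x)+\frac{\lambda_{3,n}}{6\sqrt n}(1-x^2)\varphi(x),\qquad
\Delta_{n,\mathrm E}:=\sup_x|F_n(x)-G_n(x)|,
$$

where $\Phi$ and $\varphi$ are the standard Gaussian distribution function and density. For a span $h>0$, we introduce the $h$-periodic function

$$
\Psi_h(x):=h\,\mathbb E\,\psi\Big(\frac{x-S_n}{h}\Big),\qquad \psi(z):=\lfloor z\rfloor-z+\tfrac12 .
$$

It depends only on the law of $S_n$ modulo $h$. Moreover, $-\Psi_h(x)$ is the bias created by rounding $S_n$ to the nearest point of the grid $x+h/2+h\mathbb Z$, with ties rounded down. Our main results are of the form

$$
F_n\approx G_n+\varphi\,\Psi_h\ \text{ for one suitable } h,
\qquad
\Delta_{n,\mathrm E}\approx D_n:=\frac1{\sqrt{2\pi}}\ \sup_{0<h\le 2\widetilde K_{3,n}/\sqrt n}\ \sup_x|\Psi_h(x)| .
\tag{1}
$$

If $S_n$ lives on $x_0+h\mathbb Z$, then $\Psi_h(x)=h\psi((x-x_0)/h)$. For a fixed lattice law, (1) is therefore the expansion of Esseen (1945), whose error is $o(n^{-1/2})$. For a fixed non-lattice law, Esseen proved that $\Delta_{n,\mathrm E}=o(n^{-1/2})$. Angst and Poly (2017) gave sufficient conditions for faster rates, and Bobkov (2018) characterized the polynomial rates up to logarithmic factors. For laws with finitely many atoms, Dolgopyat and Fernando (2023) described the error of Edgeworth expansions through the resonances of the characteristic function.

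For non-identically distributed summands, Chistyakov (2002–2003) obtained an expansion from which he derived the asymptotically best Berry–Esseen constants. That problem lives at the scale $n^{-1/2}$; see He and Cheng (2026) for recent progress on it. The work closest to (1) is that of Dolgopyat and Hafouta (2022). They treat uniformly bounded integer-valued summands and relate the failure of local Edgeworth expansions to the law of the sum modulo integers. In their setting, the possible resonances lie in an arithmetic progression known in advance. We are not aware of a result that produces a single period for general summands at scales far below $n^{-1/2}$.

Our question comes from the two regimes of Derumigny, Girard and Guyonvarch (2024). For bounded kurtosis, they prove

$$\Delta_{n,\mathrm E}\le0.1995\,\widetilde K_{3,n}/\sqrt n+O(n^{-1}),$$

and the leading term is essentially attained by symmetric signs. They also place a regularity assumption on the sum itself, namely $|f_{S_n}(t)|\le C_0|t|^{-p}$ for large $|t|$, and obtain $O(n^{-1}+n^{-p/2})$. We show that (1) describes the whole range between $n^{-1/2}$ and $n^{-1}(\log n)^{3/2}$, and that it can fail at the lower end. Table 1 compares the resulting bounds with theirs. Their constants are all explicit, whereas we evaluate only leading constants.

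| Condition on $S_n$ | Derumigny et al. (2024) | This article |
|---|---|---|
| None | $0.1995\,\widetilde K_{3,n}/\sqrt n+O(n^{-1})$ | $\Delta_{n,\mathrm E}\sim D_n$ if $\Delta_{n,\mathrm E}\gg n^{-1}(\log n)^{3/2}$ (Corollary 2) |
| $f_{S_n}$ decays like $t^{-p}$ | $O(n^{-1}+n^{-p/2})$ | $O(n^{-1}+n^{-(p+1)/2})$ (Corollary 5) |
| Unimodal law | as in the first row | $O(n^{-1})$ (Corollary 6) |
| Total variation distance $v_n$ to $\mathcal N(0,1)$ | as in the first row | $O(v_nn^{-1/2}+n^{-1}(\log n)^{3/2})$ (Corollary 7) |

*Table 1: Results on $\Delta_{n,\mathrm E}$ under Assumption 2 below.*

Section 2 states the main theorem and its optimality. Section 3 deals with regularity assumptions on $S_n$, and Section 4 with one-sided tests. The main proofs are in Appendix A. They rely on the study of $f_{S_n}$ in Appendix B and on the smoothing arguments of Appendix C.

**Additional notation.** We write $\|\cdot\|$ for the supremum norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. We set

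$$
L_n:=\frac{K_{4,n}}n,\qquad \ell_n:=\frac{\widetilde K_{3,n}}{\sqrt n},\qquad \sigma_{*,n}:=\max_j\frac{\sigma_j}{B_n},
$$

$$
\Lambda_n:=L_n\log^{3/2}(e+1/L_n),\qquad r_n:=\sigma_{*,n}\sqrt{L_n}\,\log(e+1/L_n).
$$

Hölder's inequality gives $n^{-1/2}\le\ell_n\le2\sqrt{L_n}$ and $\sigma_{*,n}\le L_n^{1/4}$. The Lévy distance between a distribution function $F$ and a function $A$ is

$$
d_{\mathrm L}(F,A):=\inf\{u>0:\ F(x-u)-u\le A(x)\le F(x+u)+u\ \text{ for all }x\}.
$$

## 2. Description of $\Delta_{n,\mathrm E}$ under moment conditions only

The first assumption is used for statements at a fixed $n$. The second is used for asymptotic statements, in which the laws of the summands may depend on $n$.

**Assumption 1 (Moment conditions).** The variables $X_1,\dots,X_n$ are independent and centered, have finite fourth moments, and $B_n>0$.

**Assumption 2 (Bounded kurtosis, no dominant variance).** Assumption 1 holds for every $n$, and both $K_{4,n}$ and $\max_j\sigma_j/\overline B_n$ are bounded in $n$.

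Assumption 2 covers all i.i.d. samples with bounded kurtosis. It implies $\Lambda_n\asymp n^{-1}(\log n)^{3/2}$ and $r_n=O(n^{-1}\log n)$. The following theorem is proved in Section A.2.

**Theorem 1 (Hidden span).** *Let Assumption 1 hold, let $\varepsilon\in(0,1/2]$, and put*

$$
\eta_n(\varepsilon):=\varepsilon\,\Delta_{n,\mathrm E}+\varepsilon^{-2}\log(1/\varepsilon)\,\Lambda_n+r_n .
$$

*There is a span $0<h\le(1+\varepsilon)\ell_n$ such that*

$$
d_{\mathrm L}(F_n,\,G_n+\varphi\Psi_h)+\Big|\Delta_{n,\mathrm E}-\frac{\|\Psi_h\|}{\sqrt{2\pi}}\Big|+|\Delta_{n,\mathrm E}-D_n|\ \le\ C\,\eta_n(\varepsilon).
\tag{2}
$$

The first term of $\eta_n(\varepsilon)$ is a fraction of the quantity being described. The theorem therefore remains informative when $\Delta_{n,\mathrm E}$ is much smaller than $n^{-1/2}$. Choosing $\varepsilon$ gives the next result.

**Corollary 2.**

*(i) Under Assumption 1, if $L_n\le1$, the left-hand side of (2) is at most $CL_n^{2/3}\log^{5/6}(e+1/L_n)$ for some $h\le2\ell_n$.*

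*(ii) Under Assumption 2, for suitable spans $h_n\le2\ell_n$, the left-hand side of (2) is*

$$
O\Big(\Lambda_n+\big(\Lambda_n\Delta_{n,\mathrm E}^2\log(e+\Delta_{n,\mathrm E}/\Lambda_n)\big)^{1/3}\Big).
$$

*In particular, along any sequence with $n\Delta_{n,\mathrm E}/(\log n)^{3/2}\to\infty$,*

$$
d_{\mathrm L}(F_n,G_n+\varphi\Psi_{h_n})=o(\Delta_{n,\mathrm E})\qquad\text{and}\qquad\Delta_{n,\mathrm E}\sim D_n .
\tag{3}
$$

**Example 1.** Let the $X_j$ be uniform on $\{\pm1,\pm\alpha\}$, where $\alpha$ is irrational of finite Diophantine type larger than $1$. No lattice carries this law. By Bobkov (2018, Corollary 7.1), there is $\beta<1$ such that $\Delta_{n,\mathrm E}\ge n^{-\beta}$ for infinitely many $n$. Along these sample sizes, (3) holds.

The next theorem, proved in Section A.3, shows that the factor $(\log n)^{3/2}$ is necessary.

**Theorem 3 (Optimality).** *Fix $\beta\in(1/2,1)$, and let $n^{-1}(\log n)^{3/2}\le d_n\le n^{-\beta}$ for large $n$. There is an array with i.i.d. symmetric rows, $K_{4,n}\to5$ and $\Delta_{n,\mathrm E}\asymp d_n$, that has the following properties.*

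*(i) There is $c_\beta>0$ such that, for every $A>0$ and all large $n$,*

$$
d_{\mathrm L}(F_n,G_n+\varphi\Psi)\ge c_\beta(\Lambda_nd_n^2)^{1/3}
$$

*for every Borel function $\Psi$ with a period $h\le A/\sqrt n$.*

*(ii) If $d_n=n^{-1}(\log n)^{3/2}$, then $\limsup_nD_n/\Delta_{n,\mathrm E}<1$.*

Thus both conclusions in (3) can fail at the threshold. In the range of Theorem 3, the bound of Corollary 2(ii) on the Lévy distance is optimal up to the factor $\log^{1/3}(e+\Delta_{n,\mathrm E}/\Lambda_n)$. Taking $\beta$ close to $1/2$ shows that the exponent $2/3$ in Corollary 2(i) cannot be increased.

**Remark 1.** Theorem 3 concerns triangular arrays and periods $O(n^{-1/2})$. We do not claim that the threshold is optimal for a fixed law or for longer periods. We also do not know whether $d_{\mathrm L}$ can be replaced by the uniform distance in the first term of (2). The other two terms already concern the uniform distance $\Delta_{n,\mathrm E}$.

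## 3. Improved bounds on $\Delta_{n,\mathrm E}$ under regularity assumptions on $S_n$

Theorem 2 of Derumigny, Girard and Guyonvarch (2024) bounds $\Delta_{n,\mathrm E}$ by an integral of $|f_{S_n}(t)|/t$. A product of characteristic functions is negligible outside narrow, widely spaced windows. Using this gains a factor $\ell_n$ over integrating a decreasing bound on $|f_{S_n}|$. The results of this section are proved in Section A.4.

**Theorem 4.** *Under Assumption 1,*

$$
\Delta_{n,\mathrm E}\le C\Big(L_n+\ell_n\sum_{1\le k\le1/L_n}\frac1k\ \sup_{|t|\ge5k/\ell_n}|f_{S_n}(t)|\Big).
$$

### 3.1 Polynomial decay of $|f_{S_n}|$

For $C_0,p>0$, consider the condition

$$
|f_{S_n}(t)|\le C_0|t|^{-p}\qquad\text{for all }|t|\ge5/\ell_n .
\tag{4}
$$

It is implied by the condition of Derumigny, Girard and Guyonvarch, which starts at about $4/\ell_n$. Below, $\zeta$ is the Riemann zeta function.

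**Corollary 5.**

*(i) Under Assumption 1 and (4),*

$$\Delta_{n,\mathrm E}\le C\big(L_n+C_0\,\zeta(1+p)(\ell_n/5)^{1+p}\big).$$

*(ii) Under Assumption 2 and (4), with $C_0$ and $p\in(0,1)$ fixed,*

$$
\Delta_{n,\mathrm E}\le(1+o(1))\sqrt{\frac2\pi}\ \zeta(1+p)\,C_0\Big(\frac{\widetilde K_{3,n}}{2\pi\sqrt n}\Big)^{1+p}.
$$

*For every such $C_0$ and $p$, equality holds for some array that satisfies Assumption 2 and, for large $n$, the bound in (4) on the larger range $|t|\ge3/\ell_n$.*

The rate $n^{-1}$ is therefore guaranteed exactly when $p\ge1$, while the earlier bound needed $p\ge2$. For instance, if $S_n$ has a density of total variation $V_n$, then $|f_{S_n}(t)|\le V_n/|t|$, and so $\Delta_{n,\mathrm E}\le C(1+V_n)K_{4,n}/n$.

### 3.2 Unimodality and total variation

**Corollary 6.** *Under Assumption 1, if the law of $S_n$ is unimodal, then $\Delta_{n,\mathrm E}\le CK_{4,n}/n$.*

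Here the density of $S_n$ may be unbounded, and the summands need not be unimodal. Next, let $v_n\in[0,1]$ be the total variation distance between the law of $S_n$ and $\mathcal N(0,1)$.

**Corollary 7.** *Under Assumption 2, for every fixed $\varepsilon>0$,*

$$
\Delta_{n,\mathrm E}\le(1+\varepsilon)\frac{\widetilde K_{3,n}}{\sqrt{2\pi n}}\ v_n\Big(1-\frac{v_n}2\Big)+O\Big(\frac{(\log n)^{3/2}}n\Big).
$$

*For every $v\in(0,1]$, some array satisfying Assumption 2 has $v_n\to v$ and $\Delta_{n,\mathrm E}\sim v(1-v/2)\,\widetilde K_{3,n}/\sqrt{2\pi n}$.*

At $v_n=1$ the coefficient of $\widetilde K_{3,n}/\sqrt n$ is $1/(2\sqrt{2\pi})\approx0.1995$, up to the factor $1+\varepsilon$. This is the constant of Derumigny, Girard and Guyonvarch.

## 4. Non-asymptotic behavior of one-sided tests

Consider the test that rejects when $S_n>q$, where $\Phi(q)=1-\alpha$. Under Assumption 1, its level satisfies

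$$
\Big|\mathbb P(S_n>q)-\alpha-\frac{\lambda_{3,n}}{6\sqrt n}(q^2-1)\varphi(q)\Big|\le e^{-q^2/2}\Delta_{n,\mathrm E}+C\eta_n(\varepsilon).
$$

This is trivial for $L_n>1$. Otherwise $G_n$ and $\varphi$ have bounded derivatives, so (2) gives $|F_n(q)-G_n(q)|\le\varphi(q)\|\Psi_h\|+C\eta_n(\varepsilon)$, and the second term of (2) controls $\|\Psi_h\|$.

In the regime of (3), a bracket for the level based on $\Delta_{n,\mathrm E}$ can thus be shortened asymptotically by the factor $e^{-q^2/2}$. This factor is about $0.26$ for $\alpha=0.05$ and $0.067$ for $\alpha=0.01$.

## Appendix A. Proof of the main theorems

### A.1 Outline of the proofs

We normalize $B_n=1$ and drop the index $n$. We write $f:=f_{S_n}$, $f_j$ for the characteristic function of $X_j$, $H:=F-G$, $\Delta:=\|H\|$ and $\delta:=\sqrt L$.

We may assume that $L$ is smaller than a fixed absolute constant. Otherwise $\Delta\le1+\delta\le CL$, and $\|\Psi_h\|\le h/2\le CL$ for $h\le2\ell$, so the non-asymptotic statements are trivial. Put

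$$
R:=2\sqrt{\log(1/L)},\qquad\theta:=L^{1/4}R^{3/2},\qquad\rho(t)^2:=\sum_j\big(1-|f_j(t)|^2\big).
$$

Then $\Lambda\asymp LR^3$, $r\asymp\sigma_*\delta R^2$, $\|G'\|\le1$, and $\theta$ is as small as we wish.

A **peak** is a point $t$ such that $\rho(t)\le R$ and $(\rho^2)'(t)=0$. Its **window** is $[t-2R,t+2R]$. The set of peaks is symmetric and contains $0$. The next three lemmas are proved in Appendix B.

**Lemma 8 (Location of the peaks).** *Distinct peaks are at distance at least $6/\ell\ge3/\delta$. Outside the windows, $|f|\le L^2$.*

**Lemma 9 (Shape of the peaks).** *If $t$ is a peak and $|u|\le2R$, then*

*(i)* $\ |f(t+u)-f(t)e^{-u^2/2}|\le C\big(\theta|f(t)|+\sigma_*\big)e^{-u^2/4}$,

*(ii)* $\ |f(t+u)|\le C\big(\max_{|v|\le1}|f(t+v)|+L^{3/4}R^{3/2}\big)e^{-u^2/4}$.

**Lemma 10 (The peaks lie near one progression).** *There is an absolute $\xi_0>0$ with the following property. Let $\mathcal A$ be a set of $M\ge1$ positive peaks whose largest element is $\tau\le1/L$. If $\xi:=(\Lambda\tau/M)^{1/2}\le\xi_0$, then there is $0<h\le(1+C\xi^2)\ell$ such that*

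$$
\operatorname{dist}\big(t,(2\pi/h)\mathbb Z\big)\le C\xi\qquad\text{for all }t\in\mathcal A .
$$

Lemma 10 is the main new step. It is in the spirit of inverse Littlewood–Offord theory (Rudelson and Vershynin, 2008; Tao and Vu, 2009), but it locates the peaks to a small fraction of their width. Its accuracy improves like $M^{-1/2}$, which will offset a Cauchy–Schwarz loss of $M^{1/2}$.

For $T>0$ and an integer $m\ge2$, let $\chi=\chi_{m,T}$ be the probability density proportional to $(\sin(Tx/2m)/x)^{2m}$. Its characteristic function $\widehat\chi$ vanishes outside $[-T,T]$. Put $\kappa:=6m/T$. The last two lemmas are proved in Appendix C.

**Lemma 11 (Smoothing).** *There is an absolute $m_0\ge2$ such that the following holds for $m\ge m_0$. We have $\int|x|\chi(x)\,dx\le C\kappa$. If $B$ is bounded and $x\mapsto B(x)+x$ is nondecreasing, then*

$$
(B*\chi)(x-\kappa)-\Omega_1(B)\le B(x)\le(B*\chi)(x+\kappa)+\Omega_1(B),
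$$

*where $\Omega_1(B):=2\kappa+2e^{-m}\|B\|$. In particular, $0\le\|B\|-\|B*\chi\|\le\Omega_1(B)$ and $\|B\|\le2\|B*\chi\|+4\kappa$.*

This lemma applies to $B=H$ and to $B=\Psi_h$. Let $\mathcal P$ be the set of nonzero peaks in $[-T,T]$, and define

$$
c_t:=\frac{\mathrm if(t)\widehat\chi(t)}t,\qquad P(x):=\sum_{t\in\mathcal P}c_te^{-\mathrm itx},\qquad
\Omega_2:=\theta\sum_{t\in\mathcal P}|c_t|+L+(\sigma_*+\kappa)\delta R^2 .
$$

Given a span $h$, we always write $\omega:=2\pi/h$. By Poisson summation,

$$
\Theta_{t,h}(x):=\sum_{k\in\mathbb Z}e^{-(k\omega-t)^2/2}e^{-\mathrm ik\omega x}=h\sum_{y\in x+h\mathbb Z}\varphi(y)e^{-\mathrm ity}.
\tag{5}
$$

Since the total variation of $\varphi$ is less than $1$, we also have

$$
\Big|h\sum_{y\in x+h\mathbb Z}\varphi(y)-1\Big|\le h .
\tag{6}
$$

**Lemma 12 (Expansion over the peaks).** *Let $T\le1/L$ and $m\ge m_0$. Then*

*(i)* $\ \|H*\chi-\varphi P\|\le C\Omega_2$;

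*(ii)* $\ \|\Psi_h*\chi-\sum_{t\in\mathcal P}c_t\Theta_{t,h}\|\le C\Omega_2$ *for all $0<h\le4\delta$;*

*(iii)* $\ \|H*\chi\|\le CL+C\sum_t|t|^{-1}\int_{-2R}^{2R}|f(t+u)|\,du$, *where the sum is over the nonzero peaks with $|t|\le T+2R$.*

### A.2 Proof of Theorem 1 and Corollary 2

It suffices to treat $\varepsilon\le\varepsilon_0$ for a small absolute $\varepsilon_0$, because $\eta(\varepsilon_0)\le C\eta(\varepsilon)$ when $\varepsilon_0\le\varepsilon\le1/2$. Write $\eta:=\eta(\varepsilon)$ and choose

$$
T:=\varepsilon^2/\Lambda,\qquad m:=\lceil\log(1/\varepsilon)\rceil .
$$

Then $\kappa\le C\eta$ and $e^{-m}\le\varepsilon$. Let $M$ be the number of peaks in $(0,T]$. By Lemma 8, $M\le\delta T$, and hence $\theta^2M\le LR^3T\le C\varepsilon^2$.

**Step 1: size of the coefficients.** Let $|c|_2^2:=\sum_{t\in\mathcal P}|c_t|^2$. By Cauchy–Schwarz, $\Omega_2\le C\varepsilon|c|_2+C\eta$. Since the peaks are $3/\delta$-separated, the diagonal dominates in

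$$
\int\varphi^3|P|^2=\Big(\int\varphi^3\Big)\sum_{t,u\in\mathcal P}c_t\overline{c_u}\,e^{-(t-u)^2/6}.
$$

Therefore $|c|_2\le C\|\varphi P\|\le C(\Delta+\Omega_2)$, by Lemma 12(i). For small $\varepsilon_0$ we can absorb the term $C\varepsilon|c|_2$, which gives $|c|_2\le C(\Delta+\eta)$. Thus

$$
\varepsilon|c|_2+\Omega_2\le C\eta .
\tag{7}
$$

**Step 2: choice of the span.** If $M=0$, take $h:=\ell$. Otherwise apply Lemma 10 to the peaks in $(0,T]$. We have $\xi\le\varepsilon/\sqrt M$, and we obtain a span $h\le(1+C\varepsilon^2)\ell\le(1+\varepsilon)\ell$.

For $t\in\mathcal P$, one term of the first sum in (5) has $|k\omega-t|\le C\xi$. The other terms add up to at most $Ce^{-\omega^2/8}\le C\theta$. Hence

$$
|\Theta_{t,h}(x)-e^{-\mathrm itx}|\le C\varepsilon M^{-1/2}(1+|x|).
$$

Whether or not $M=0$, Lemma 12(ii), Cauchy–Schwarz and (7) now give

$$
|(\Psi_h*\chi)(x)-P(x)|\le C\eta(1+|x|).
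\tag{8}
$$

Multiplying by $\varphi$ and using Lemma 12(i), we get

$$
\|H*\chi-\varphi\cdot(\Psi_h*\chi)\|\le C\eta .
\tag{9}
$$

**Step 3: removing the kernel.** The function $\Psi_h*\chi$ is $h$-periodic and bounded by $h/2$. Thus $\|\varphi\cdot(\Psi_h*\chi)\|$ differs from $\varphi(0)\|\Psi_h*\chi\|$ by at most $h^3\le CL$.

By (9) and Lemma 11, $\|\Psi_h\|\le C(\Delta+\eta)$. It follows that $\Omega_1(H)+\Omega_1(\Psi_h)\le C\eta$. A second use of (9) and Lemma 11 gives

$$
\big|\Delta-\varphi(0)\|\Psi_h\|\big|\le C\eta .
\tag{10}
$$

The pointwise inequalities of Lemma 11 and (9) also give

$$
H(x)\le(H*\chi)(x+\kappa)+C\eta\le\varphi(x+\kappa)\Psi_h(x+2\kappa)+C\eta .
$$

Since $G$ and $\varphi$ are $1$-Lipschitz, this yields $F(x)\le(G+\varphi\Psi_h)(x+2\kappa)+C\eta$. In the same way, $F(x)\ge(G+\varphi\Psi_h)(x-2\kappa)-C\eta$. The Lévy distance in (2) is therefore at most $C\eta$.

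**Step 4: the other spans.** Let $h'\le2\ell\le4\delta$. By Lemma 12(ii) and (5),

$$
|(\Psi_{h'}*\chi)(x)|\le h'\sum_{y\in x+h'\mathbb Z}\varphi(y)|P(y)|+C\eta .
$$

By (8), $|P(y)|\le\|\Psi_h\|+C\eta(1+|y|)$. Using (6) and $h'\|\Psi_h\|\le CL$, we obtain $\|\Psi_{h'}*\chi\|\le\|\Psi_h\|+C\eta$. Removing the kernel as in Step 3 gives $\|\Psi_{h'}\|\le\|\Psi_h\|+C\eta$. Hence $0\le D_n-\varphi(0)\|\Psi_h\|\le C\eta$. Together with (10), this proves the theorem. $\square$

**Proof of Corollary 2.** For (i), the Berry–Esseen inequality gives $\Delta\le C\sqrt L$, and we take $\varepsilon=\min\{1/2,\,L^{1/6}\log^{5/6}(e+1/L)\}$. For (ii), take $\varepsilon=\min\{1/2,\,(\Lambda\Delta^{-1}\log(e+\Delta/\Lambda))^{1/3}\}$ and use $r=O(\Lambda)$. $\square$

### A.3 Proof of Theorem 3

In this section, $n$ is large and constants may depend on $\beta$. We build a law with two important peaks that no admissible progression can approximate at the same time.

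**Construction.** Write $d:=d_n$ and put

$$
\xi_*:=\Big(\frac{(\log n)^{3/2}}{nd}\Big)^{1/3}\le1,\qquad
s:=\log\frac1{d\sqrt n},\qquad
k:=\Big\lceil\frac1{d\,\xi_*\sqrt n}\Big\rceil,\qquad
\lambda:=\frac s{1-\cos(2\pi/k)} .
$$

Then $(\beta-\frac12)\log n\le s\le\frac12\log n$. Also $k\to\infty$, $k=O(\sqrt n/(\log n)^{3/2})$, and $\lambda\asymp k^2\log n=o(n)$. Define $a,b>0$ by

$$
b/a=\lceil(n/\lambda)^{1/4}\rceil+1/k,\qquad na^2+\lambda b^2=1 .
$$

Thus $a\sim n^{-1/2}$, $b\sim(n\lambda)^{-1/4}$ and $\lambda b^2\to0$. Let the $X_j$ be i.i.d. compound Poisson variables with characteristic function $e^{-V/n}$, where

$$
V(t):=n(1-\cos at)+\lambda(1-\cos bt).
$$

They are symmetric, and $B_n=1$, $f=e^{-V}$ and $L=na^4+\lambda b^4+3/n\sim5/n$. The function $\rho^2=n(1-e^{-2V/n})\le2V$ has the same critical points as $V$. We shall also use

$$
(\lambda b/k)^2\asymp s\lambda b^2\asymp k(\log n)^{3/2}/\sqrt n\asymp\xi_*^2 .
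\tag{11}
$$

**Two peaks.** The function $V$ has period $\tau:=2\pi k/a$. All multiples of $\tau$ are peaks, at which $f=1$.

Put $u_0:=2\pi\lambda b/k$. Since $bu_0=o(1/k)$, we have, uniformly for $u\in[u_0/2,2u_0]$,

$$
V'(2\pi/a-u)=-na\sin(au)+\lambda b\sin(2\pi/k-bu)=u_0-u+o(u_0).
$$

Hence $V$ has a critical point $t_1=2\pi/a-\xi$ with $\xi\asymp u_0\asymp\xi_*$. It is a peak, because $V(t_1)\le s+\xi^2/2$.

We have $1/\tau\asymp d\xi$ and $\tau=k(t_1+\xi)$. Moreover, $k\xi\asymp1/(d\sqrt n)$ tends to infinity and is $o(\sqrt n)$. Consequently, for fixed $A$ and a fixed integer $j\ge1$, the following holds for large $n$ and all $h\le A/\sqrt n$:

$$
\operatorname{dist}(t_1,\omega\mathbb Z)\le\xi/2\quad\Longrightarrow\quad\operatorname{dist}(j\tau,\omega\mathbb Z)\ge k\xi/2 .
\tag{12}
$$

Indeed, $j\tau$ is then congruent modulo $\omega$ to a number between $jk\xi/2$ and $3jk\xi/2=o(\omega)$.

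**The other peaks.** Write a peak as $t=2\pi l/a+u$, with $l\in\mathbb Z$ and $|u|\le\pi/a$. We have $u^2/6\le n(1-\cos au)\le V(t)\le R^2$. By Lemma 8, there is at most one peak for each $l$.

Put $s_l:=\lambda(1-\cos(2\pi l/k))$. By (11), the function $(\lambda(1-\cos bt))^{1/2}$ is $Cs^{-1/2}$-Lipschitz. Therefore

$$
V(t)\ge u^2/6+s_l-C|u|\sqrt{s_l/s}\ \ge\ (s-C)\,s_l/s .
$$

If $\bar l:=\operatorname{dist}(l,k\mathbb Z)\ge1$, then $s_l/s=\sin^2(\pi\bar l/k)/\sin^2(\pi/k)\ge\max(1,\bar l^2/3)$. Within one period, the values of $f$ at the peaks with $\bar l=1$ thus sum to $O(e^{-s})$, and those with $\bar l\ge2$ sum to $o(e^{-s})$. In particular, $f(t_1)/t_1\asymp ae^{-s}\sim d$.

**Size of $\Delta$.** Fix $m\ge m_0$ and take $T=T_0\tau$. Here $T_0$ is a fixed integer, so large that $\widehat\chi\ge1/2$ on $[-\tau,\tau]$; this is possible by Lemma 11. For large $n$, $T\le1/L$. The estimates above give $\sum_{\mathcal P}|c_t|=O(d)$, and

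$$
P(x)=A_1\sin(t_1x)+W(x)+o(d),\qquad W(x):=2\sum_{j=1}^{T_0}\widehat\chi(j\tau)\frac{\sin(j\tau x)}{j\tau}.
$$

The moduli of the omitted coefficients sum to $o(d)$. We have $A_1\asymp d$, with constants independent of $m$ and $T_0$, and $\|W\|\ge|c_\tau|\ge1/(2\tau)$.

By (11), $\theta\asymp\xi/\sqrt k$. Since also $d\xi\ge c\Lambda$ and $\kappa=O(d\xi)$, we get $\Omega_2=o(d\xi)$.

The function $W$ is odd, and its period is $o(1/t_1)$. Both terms of $P$ are therefore nearly maximal at a common point close to $\pi/(2t_1)$, which tends to $0$. By Lemma 12(i),

$$
\sqrt{2\pi}\,\Delta\ge A_1+\|W\|-o(d).
\tag{13}
$$

Lemmas 11 and 12(i) also give $\Delta=O(d)$. Hence $\Delta\asymp d$.

**We first prove (i).** Keep $m$ and $T_0$ fixed. Suppose that $d_{\mathrm L}(F,\Phi+\varphi\Psi)<u:=\epsilon d\xi$, where $\epsilon>0$ is a small constant. Then $\|\varphi\Psi\|\le Cd$, so $\|\Psi\|\le Cd$ by periodicity. Also

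$$
|\varphi(x)\Psi(x)-H(x)|\le F(x+u)-F(x-u)+u .
$$

By Lemma 9(i), the window of a peak $t$ contributes at most $C(f(t)+n^{-1/2})$ to $\int|f|$. Only $O(k)=O(\sqrt n)$ windows meet $[-T,T]$, so $\|(F*\chi)'\|\le\int_{-T}^T|f|\le C$. Convolving the last display with $\chi$ gives $\|(\varphi\Psi)*\chi-H*\chi\|\le Cu$.

Moreover, $\|(\varphi\Psi)*\chi-\varphi\cdot(\Psi*\chi)\|\le Cd\kappa=o(d\xi)$. By Lemma 12(i), $P$ is thus within $Cu$ of the $h$-periodic function $\Psi*\chi$ on $[-2,2]$. Hence

$$
|P(x+y)-P(x)|\le Cu\qquad\text{for }|x|\le1,\ y\in h\mathbb Z\cap[0,1].
$$

For $t\in\mathcal P$, multiply this difference by $e^{\mathrm itx}$ and integrate over $[-1,1]$. The other frequencies contribute $O(\delta d)=o(d\xi)$, so $|c_t|\,|e^{\mathrm ity}-1|\le Cu$. For all these $y$, we obtain

$$
|e^{\mathrm it_1y}-1|\le C\epsilon\xi,\qquad|e^{\mathrm i\tau y}-1|\le C\epsilon .
$$

If $|e^{\mathrm ity}-1|\le\gamma\le1$ for all $y\in h\mathbb Z\cap[0,1]$, then $\operatorname{dist}(t,\omega\mathbb Z)\le\pi\gamma$. To see this, reduce $t$ modulo $\omega$ so that $|th|\le\pi$. The successive values $ty$ then stay in $[-\pi/3,\pi/3]$, and the last $y$ is at least $1/2$.

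For small $\epsilon$, we conclude that $\operatorname{dist}(t_1,\omega\mathbb Z)\le\xi/2$ and $\operatorname{dist}(\tau,\omega\mathbb Z)\le1$. This contradicts (12). Since $d\xi\asymp(\Lambda d^2)^{1/3}$, (i) follows.

**We now prove (ii).** Here $\xi\asymp1$ and $1/\tau\asymp d$. Let $h\le2\ell\le10/\sqrt n$. We use Lemma 12(ii), together with the bound

$$\|\Theta_{t,h}\|\le e^{-\operatorname{dist}(t,\omega\mathbb Z)^2/2}+o(1).$$

If $\operatorname{dist}(t_1,\omega\mathbb Z)\le\xi/2$, then by (12) the multiples of $\tau$ contribute $o(d)$. Otherwise, the peaks $\pm t_1$ contribute at most $A_1e^{-\xi^2/8}+o(d)$, and by (5) and (6) the multiples of $\tau$ contribute at most $(1+h)\|W\|$. With (13), we get, uniformly in $h$,

$$
\|\Psi_h*\chi\|\le\max\big\{A_1,\ A_1e^{-\xi^2/8}+\|W\|\big\}+o(d)\le\sqrt{2\pi}\,\Delta-cd .
$$

Lemma 11 then gives

$$\|\Psi_h\|\le\sqrt{2\pi}\,\Delta-cd+C(e^{-m}+m/T_0)\,d$$

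for large $n$, where $c$ and $C$ do not depend on $m$ or $T_0$. Choosing first $m$ and then $T_0$ large proves (ii). $\square$

### A.4 Proof of Theorem 4 and Corollaries 5–7

**Proof of Theorem 4.** Take $m=m_0$ and $T=1/L$. By Lemma 8, the $k$-th positive peak satisfies $t_k\ge6k/\ell$. Hence $t_k-1\ge5k/\ell$, and $k\le1/L$ whenever $t_k\le T+2R$. Lemmas 11, 12(iii) and 9(ii) give

$$
\Delta\le CL+C\sum_{1\le k\le1/L}\frac\ell k\Big(\sup_{|t|\ge5k/\ell}|f(t)|+L^{3/4}R^{3/2}\Big).
$$

The terms $L^{3/4}R^{3/2}$ contribute at most $CL^{5/4}R^{7/2}\le CL$. $\square$

**Proof of Corollary 5.** Part (i) follows by inserting (4) into Theorem 4.

For (ii), recall that the Fourier series of $\psi$ is $\sum_{k\ne0}e^{2\pi\mathrm ikz}/(2\pi\mathrm ik)$. The Fourier series of $\Psi_h$ is therefore

$$
\sum_{k\ne0}\frac{\mathrm if(k\omega)}{k\omega}e^{-\mathrm ik\omega x}.
\tag{14}
$$

Let $\varepsilon\le1/4$ and $h\le(1+\varepsilon)\ell$, so that $\omega\ge5/\ell$. Under (4), the series converges absolutely, and it equals $\Psi_h$ because $\Psi_h$ is right-continuous. Thus $\|\Psi_h\|\le2C_0\zeta(1+p)(h/2\pi)^{1+p}$. Since $\Lambda+r=o(\ell^{1+p})$, the upper bound follows from Theorem 1 by letting $n\to\infty$ and then $\varepsilon\to0$.

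For sharpness, let $q:=\chi_{3,1}$. This symmetric density has a finite fourth moment, and $\widehat q$ is supported in $[-1,1]$. Fix an integer $N\ge2$. Without normalizing, let $X_1,\dots,X_{n-1}$ be symmetric signs, and let $X_n$ have density

$$
q(y)\Big(1+2\sum_{k=1}^Nb_k\sin(\pi ky)\Big),\qquad b_k:=C_0\big((\pi k+1/N)B_n\big)^{-p},
$$

where $B_n^2=n-1+\int y^2q(y)\,dy$. For large $n$, this is a density whose characteristic function equals $\widehat q$ near $0$. It therefore has the same first four moments as $q$. Assumption 2 holds, and $\ell\sim2/B_n$. For $u\ge1$,

$$
f(uB_n)=\mathrm i(\cos u)^{n-1}\sum_{k=1}^Nb_k\,\widehat q(u-\pi k).
$$

If $|u-\pi k|\le1/N$ for some $k\le N$, the modulus is at most $b_k\le C_0(uB_n)^{-p}$. Elsewhere on the support it is exponentially small in $n$. So, for large $n$, the bound in (4) holds for all $|t|\ge B_n$, and in particular for $|t|\ge3/\ell$.

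Evaluating (14) at $h=2/B_n$ and $x=(n-1)/B_n$ gives $\|\Psi_h\|\ge2\sum_{k\le N}b_k/(\pi kB_n)$. By Theorem 1,

$$
\liminf_n\frac{\Delta}{(\ell/2\pi)^{1+p}}\ge\sqrt{\frac2\pi}\,C_0\sum_{k=1}^N\frac1k\Big(k+\frac1{\pi N}\Big)^{-p}.
$$

Letting $N$ grow sufficiently slowly with $n$ completes the proof. $\square$

**Proof of Corollary 6.** By Khinchine's theorem (Feller, 1971, Section V.9), a unimodal variable with mode $x_0$ has the law of $x_0+UY$, where $U$ is uniform on $[0,1]$ and independent of $Y$. Hence, for $t>0$,

$$
|f(t)|\le\mathbb E\min\Big(1,\frac2{t|Y|}\Big)=\mathbb P\big(|S_n-x_0|\le2/t\big)\le\frac4t+2\Delta .
$$

Theorem 4 gives $\Delta\le C(L+\ell^2+\Delta\,\ell R^2)$. Since $\ell^2\le4L$ and $\ell R^2$ is small, $\Delta\le CL$. $\square$

**Proof of Corollary 7.** Let $Y:=\psi((x-S_n)/h)+1/2$. By (6), the law of $Y$ is within $w:=\min(1,v_n+h)$ of the uniform law on $[0,1]$ in total variation. Thus

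$$
\mathbb EY\le\int_0^1\min(1,1-u+w)\,du=\tfrac12+w(1-w/2),
$$

and the same bound holds for $1-Y$. This gives $\|\Psi_h\|\le hv_n(1-v_n/2)+h^2$. The upper bound follows from Theorem 1, applied with a sufficiently small fixed parameter.

For sharpness, let $X_1,\dots,X_{n-1}$ be symmetric signs. Let $X_n$ be the centered version of $2U\mathbf 1\{U>v\}$, where $U$ is uniform on $[0,1]$. Replacing $2U\mathbf 1\{U>v\}$ by $2U$, with the same centering and scaling, changes the law of $S_n$ by exactly $v$ in total variation. The modified sum converges to $\mathcal N(0,1)$ in total variation, by the local de Moivre–Laplace theorem and Scheffé's lemma. Hence $v_n\to v$.

For $h=2/B_n\sim\ell$ and any atom $x$ of $S_n$,

$$
\Psi_h(x)/h=v/2+\int_v^1(u-\tfrac12)\,du=v(1-v/2).
$$

Theorem 1 now gives the matching lower bound. $\square$

## Appendix B. Control of the peaks of $f_{S_n}$

Let $X_j'$ be an independent copy of $X_j$, and let $\nu$ be the sum of the laws of the variables $X_j-X_j'$. Then

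$$
\int y^2d\nu=2,\qquad\int|y|^3d\nu\le2\ell,\qquad\int y^4d\nu\le8L .
$$

The middle bound follows from $|x-x'|^3\le(x-x')^2(|x|+|x'|)$. Thus $\mu(dy):=y^2\nu(dy)/2$ is a probability measure with $\int|y|\,d\mu\le\ell$ and $\int y^2d\mu\le4L$. We have

$$
\rho(t)^2=\int(1-\cos ty)\,d\nu=\tfrac12\int|e^{\mathrm ity}-1|^2d\nu,\qquad|f|\le e^{-\rho^2/2}.
$$

It follows that $\rho$ is even, subadditive and $1$-Lipschitz. Such use of subadditivity is classical; see Halász (1977).

Write $ty/(2\pi)=N_t(y)+\alpha_t(y)$, where $N_t(y)$ is the nearest integer, with ties broken toward $0$. For $|\alpha|\le1/2$ we have $1-\cos2\pi\alpha\ge8\alpha^2$. For $t>0$, this gives

$$
\int\alpha_t^2\,d\nu\le\frac{\rho(t)^2}8,\qquad
\int|\alpha_t|\,d\mu\le\frac{\delta\rho(t)}2,\qquad
\mu\{|y|\le\pi/t\}\le\frac{3\rho(t)^2}{t^2}.
\tag{15}
$$

The second bound follows from the first by Cauchy–Schwarz. The third follows from the first because $\alpha_t(y)=ty/(2\pi)$ when $|y|\le\pi/t$.

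### B.1 Proof of Lemma 8

By Cauchy–Schwarz,

$$
(\rho^2)''(t)=2-\int y^2(1-\cos ty)\,d\nu\ge2-4\delta\rho(t).
$$

So $(\rho^2)''\ge1$ wherever $\rho\le5R$.

Start at a point $t$ with $\rho(t)\le R$, and move in the direction in which $\rho^2$ decreases. Since $\rho^2\ge0$, we reach a critical point $t'$ with $\rho(t')\le R$ and $(t-t')^2/2\le R^2$. Thus $t$ lies in a window. Outside the windows, $|f|\le e^{-R^2/2}=L^2$.

Let $v>0$ be the distance between two peaks. By subadditivity, $\rho(v)\le2R$. If $v\le1/\delta$, then $\rho(v)^2\ge v^2-Lv^4/3\ge v^2/4$, so $v\le4R$. The function $\rho^2$ would then be strictly convex between two critical points, which is impossible. Hence $v>1/\delta$, and (15) gives

$$
\frac{v\ell}{2\pi}\ge\int|N_v+\alpha_v|\,d\mu\ge\mu\{|y|>\pi/v\}-\int|\alpha_v|\,d\mu\ge1-C\delta R .
$$

For small $L$, this yields $v\ge6/\ell$. $\square$

### B.2 Proof of Lemma 9

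As in Dolgopyat and Hafouta (2022, Section 4), we separate the few factors of $f$ whose modulus is far from $1$. Let $d_j(v):=(1-|f_j(v)|^2)^{1/2}$, which is the standard deviation of $e^{\mathrm ivX_j}$. By Cauchy–Schwarz,

$$
|f_j'|\le\sigma_jd_j,\qquad|f_j''+\sigma_j^2f_j|\le\gamma_j^{1/2}d_j .
$$

Put $I:=\{j:d_j(t)^2>1/2\}$, so that $|I|\le2R^2$ and $\sum_{j\in I}\sigma_j^2\le(|I|L)^{1/2}\le2\delta R$. Write $f=f_If_{I^c}$, where $f_I:=\prod_{j\in I}f_j$.

Since $R\sigma_*$ is small, on the window of $t$ we have $|f_j|\le3/4$ for $j\in I$ and $|f_j|\ge1/2$ for $j\notin I$. On this window $\rho\le3R$, so

$$
|(\log f_{I^c})''+1|\le\sum_{j\in I}\sigma_j^2+6\sum_j\gamma_j^{1/2}d_j\le20\,\delta R\le20\,\theta .
\tag{16}
$$

We now bound the first derivative at the point $t$. Treating $j\in I$ and $j\notin I$ separately, we find

$$
\Big|(\log f_{I^c})'(t)-\sum_{j=1}^nf_j'(t)\overline{f_j(t)}\Big|\le2\sum_j\sigma_jd_j(t)^3 .
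$$

The real part of $\sum_jf_j'(t)\overline{f_j(t)}$ is $-(\rho^2)'(t)/2=0$. For the imaginary part, $\mathbb EX_j=0$ and Hölder's inequality give

$$
\big|\operatorname{Im}f_j'(t)\overline{f_j(t)}\big|=\big|\mathbb E\big[X_j\big(1-\cos t(X_j-X_j')\big)\big]\big|\le2\gamma_j^{1/4}d_j(t)^{3/2}.
$$

By Hölder's inequality again, $\sum_j\gamma_j^{1/4}d_j(t)^{3/2}\le\theta$. Hence $|(\log f_{I^c})'(t)|\le4\theta$. Together with (16), this gives

$$
f_{I^c}(t+u)=f_{I^c}(t)\exp\big(-u^2/2+O(\theta|u|+\theta u^2)\big),\qquad|u|\le2R .
\tag{17}
$$

On the window, $|f_I'|\le\sigma_*|I|(3/4)^{|I|-1}\le C\sigma_*$. Thus $|f_I(t+u)-f_I(t)|\le C\sigma_*|u|$, and (i) follows from (17).

For (ii), note that

$$
\|f_I'''\|\le\mathbb E\Big|\sum_{j\in I}X_j\Big|^3\le\Big(L+3\big(\textstyle\sum_{j\in I}\sigma_j^2\big)^2\Big)^{3/4}\le CL^{3/4}R^{3/2}.
$$

A polynomial of degree two is bounded at $u$ by $C(1+u^2)$ times its maximum modulus on $[-1,1]$. Applying this to the Taylor polynomial of $f_I$ at $t$, we get

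$$
|f_I(t+u)|\le C(1+|u|^3)\Big(\max_{|v|\le1}|f_I(t+v)|+L^{3/4}R^{3/2}\Big).
$$

By (17), $|f_{I^c}(t+u)|\le Ce^{-u^2/3}\min_{|v|\le1}|f_{I^c}(t+v)|$. Multiplying the last two bounds proves (ii). $\square$

### B.3 Proof of Lemma 10

Let $v$ be the smallest gap in $\mathcal A\cup\{0\}$. Then $3/\delta\le v\le\tau/M$ and $\rho(v)\le2R$. In particular, $\xi^2\ge\Lambda v\ge c\,\delta R^3$. By (15),

$$
\mu\{|y|\le\pi/v\}+\int|\alpha_\tau|\,d\mu\le C\xi^2 .
\tag{18}
$$

Since $\mu\{|y|>4\delta\}\le1/4$, the set $Y_0:=\{y:\pi/v<|y|\le4\delta\}$ satisfies $\mu(Y_0)\ge2/3$. As $\delta\tau\ge3$, we have

$$
1\le|N_u(y)|\le\delta\tau\qquad\text{for }y\in Y_0,\ u\in\mathcal A .
\tag{19}
$$

In Steps 1 and 2, we fix $t\in\mathcal A$ and define

$$
w(y)^2:=\alpha_t(y)^2+\alpha_\tau(y)^2+\frac1M\sum_{u\in\mathcal A}\alpha_u(y)^2+R^2y^2,
$$

$$
w_0:=\frac M{1000\,\delta\tau}\le1,\qquad Y_t:=\{y:w(y)\le w_0\}.
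$$

By (15), $\int w^2d\nu\le3R^2$. Markov's inequality and Cauchy–Schwarz give

$$
\mu(Y_t^c)\le\frac1{w_0}\int w\,d\mu\le\frac{C\delta R}{w_0}\le\frac{C\xi^2}{R^2}.
\tag{20}
$$

**Step 1: a common rational ratio.** We have $\mu\{w>3R|y|\}\le(18R^2)^{-1}\int w^2d\nu\le1/6$. We can therefore choose $z\in Y_0$ with $w(z)\le3R|z|$. Put $q_t:=N_t(z)/N_\tau(z)\in(0,1]$. We claim that

$$
N_t(y)=q_tN_\tau(y)\qquad\text{for all }y\in Y_t .
\tag{21}
$$

Fix $y\in Y_t$. Call $u\in\mathcal A$ good if $|\alpha_u(y)|\le2w(y)$ and $|\alpha_u(z)|\le2w(z)$. Both $t$ and $\tau$ are good. By Markov's inequality, at least $M/2$ elements of $\mathcal A$ are good. For a good $u$,

$$
\Big|N_u(y)-\frac yzN_u(z)\Big|=\Big|\frac yz\alpha_u(z)-\alpha_u(y)\Big|\le6R|y|+2w(y)\le8w_0 .
$$

By (19), the integer point $(N_u(z),N_u(y))$ therefore lies in the parallelogram

$$
\{(p_1,p_2):\ |p_1|\le\delta\tau,\ |p_2-p_1y/z|\le8w_0\},
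$$

whose area is $32\,\delta\tau w_0=0.032\,M$. Since $v|z|/(2\pi)>1/2$, the map $u\mapsto N_u(z)$ takes each value at most twice. The good elements thus give at least $M/4$ distinct integer points.

Suppose that the points given by $t$ and $\tau$ are linearly independent. The convex hull of all these points and the origin is then a nondegenerate lattice polygon inside the parallelogram. It contains $N\ge\max(3,M/4)$ integer points. By Pick's formula, its area is at least

$$N/2-1\ge N/6\ge M/24>0.032\,M.$$

This contradiction proves (21).

**Step 2: $t$ is close to $q_t\tau$.** By (21), $(t-q_t\tau)y=2\pi(\alpha_t(y)-q_t\alpha_\tau(y))$ on $Y_t$. We claim that, for all $y$,

$$
\big|(t-q_t\tau)\,y\,\mathbf 1_{Y_t}(y)-(\sin ty-q_t\sin\tau y)\big|\le Cw_0^{-1/2}w(y)^{3/2}.
$$

On $Y_t$, the left-hand side is at most $Cw^3$ by Taylor's formula, and $w\le w_0\le1$. Outside $Y_t$, it is at most $4\pi w$, and $w>w_0$. This proves the claim.

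Multiply the expression inside the modulus by $y$ and integrate against $\nu$. The sine terms vanish, because $\int y\sin(uy)\,d\nu=(\rho^2)'(u)=0$ at every peak $u$. By Hölder's inequality,

$$
2\mu(Y_t)\,|t-q_t\tau|\le Cw_0^{-1/2}\Big(\int y^4d\nu\Big)^{1/4}\Big(\int w^2d\nu\Big)^{3/4}\le C\Big(\frac{LR^3\tau}M\Big)^{1/2}.
$$

With (20), we conclude that $|t-q_t\tau|\le C\xi$.

**Step 3: a small common denominator.** By (21), the denominator of $q_t$ in lowest terms divides $N_\tau(y)$ for every $y\in Y_t$. Put $J:=\lfloor\log_2(\delta\tau)\rfloor+1$. Since $\tau\le1/L$, we have $J\le CR^2$.

Let $\mathcal A'\subset\mathcal A$ have at most $J$ elements, and put $Y:=\bigcap_{t\in\mathcal A'}Y_t$. By (20), $\mu(Y^c)\le C\xi^2$, so $Y$ meets $Y_0$ when $\xi_0$ is small. By (19), the least common denominator of $(q_t)_{t\in\mathcal A'}$ is then at most $\delta\tau<2^J$.

Start with $\mathcal A'=\varnothing$, and keep adding an element of $\mathcal A$ as long as one of them increases this denominator. Each addition at least doubles it, so the process stops after fewer than $J$ additions. The final denominator $Q$ is a common denominator of all the $q_t$, $t\in\mathcal A$. Moreover, $Q$ divides $N_\tau(y)$ on the corresponding set $Y$.

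Put $h:=2\pi Q/\tau$. Then $q_t\tau\in(2\pi/h)\mathbb Z$ for all $t\in\mathcal A$, and Step 2 gives the required approximation. Finally, by (18),

$$
\frac{\tau\ell}{2\pi}\ge\int|N_\tau+\alpha_\tau|\,d\mu\ge Q\,\mu\big(Y\cap\{|y|>\pi/v\}\big)-\int|\alpha_\tau|\,d\mu\ge Q(1-C\xi^2).
$$

Hence $h\le(1+C\xi^2)\ell$. $\square$

## Appendix C. Technical lemmas

### C.1 Proof of Lemma 11

Let $Z$ have density $\chi$. The variable $Z':=3Z/\kappa$ has density proportional to $(\sin z/z)^{2m}$, and the integral of this function is at least $c/\sqrt m$. For $m\ge m_0$,

$$
\mathbb E\big[|Z'|\mathbf 1\{|Z'|>3\}\big]\le C\sqrt m\int_3^\infty z^{1-2m}dz\le e^{-m}.
$$

Thus $\mathbb E|Z|\le C\kappa$ and $\mathbb P(|Z|>\kappa)\le e^{-m}$.

If $|Z|\le\kappa$, then $B(x+\kappa-Z)\ge B(x)-2\kappa$. In all cases, $B(x+\kappa-Z)\ge B(x)-2\|B\|$. Taking expectations gives the upper bound on $B(x)$. The lower bound is proved in the same way, and the statements on norms follow because $2e^{-m}\le1/2$. $\square$

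### C.2 Proof of Lemma 12

Extend the notation $c_v=\mathrm if(v)\widehat\chi(v)/v$ to all $v\ne0$. The function $\widehat\chi$ is $C\kappa$-Lipschitz. For a nonzero peak $t$ and $|u|\le2R$, Lemma 9(i) therefore gives

$$
|c_{t+u}-c_te^{-u^2/2}|\le C\Big(\theta|c_t|+\frac{\sigma_*+\kappa}{|t|}+\frac1{t^2}\Big)e^{-u^2/5}.
\tag{22}
$$

Only the windows of the peaks with $|t|\le T+2R$ meet $[-T,T]$. Over these nonzero peaks, Lemma 8 gives $\sum1/|t|\le C\delta R^2$ and $\sum1/t^2\le CL$. The brackets in (22) thus sum to at most $C\Omega_2$.

**We first prove (i) and (iii).** Let $\mu_3:=\sum_j\mathbb EX_j^3$, so that $|\mu_3|\le\delta$. The Fourier–Stieltjes transform of $G$ is $g(v):=e^{-v^2/2}(1-\mathrm i\mu_3v^3/6)$. By Fourier inversion,

$$
(H*\chi)(x)=\frac1{2\pi}\int_{-T}^T\frac{\mathrm i(f(v)-g(v))}v\,\widehat\chi(v)e^{-\mathrm ivx}\,dv .
$$

For $|v|\le2R$, expanding each $\log f_j$ gives $\log f(v)=-v^2/2-\mathrm i\mu_3v^3/6+O(Lv^4)$. Hence $|f(v)-g(v)|\le CL(v^4+v^6)e^{-v^2/2}$ there, and the window of $0$ contributes at most $CL$. The same bound holds for the contribution of $g$ on $|v|>2R$ and, by Lemma 8, for that of $f$ outside the windows. This proves (iii).

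On the remaining windows, apply (22) and extend the Gaussian integrals to the whole line. The extension costs at most $Ce^{-2R^2}|c_t|\le C\theta|c_t|$ for each peak. Since $(2\pi)^{-1}\int e^{-u^2/2-\mathrm iux}du=\varphi(x)$, we obtain (i).

**We now prove (ii).** By (14), $(\Psi_h*\chi)(x)=\sum_{k\ne0}c_{k\omega}e^{-\mathrm ik\omega x}$, and this sum is finite. Since $\omega\ge1/\delta>4R$, each window contains at most one multiple of $\omega$, and the window of $0$ contains no nonzero multiple.

The multiples outside the windows contribute at most $CL^2\delta R^2$. For a multiple in the window of $t$, use (22) to replace $c_{k\omega}$ by $c_te^{-(k\omega-t)^2/2}$. The terms of $\Theta_{t,h}$ with $|k\omega-t|>2R$ sum to at most $Ce^{-2R^2}\le C\theta$. The total error is at most $C\Omega_2$. $\square$
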